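# Layered Controller Synthesis for Golog Programs over Finite Domains with Metric Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann and Lakemeyer showed how to synthesize a controller that runs a Golog program on a robot platform under constraints in Metric Temporal Logic (MTL). Their controller is a single unit that sees everything. We extend their theorem to any number $k$ of controllers with separate actions, clocks and observations, provided that each controller observes at least what the previous one does. As in their setting, the domain is finite, the clock granularities are given, and the constraints apply to finite, completed executions. The initial state may be incompletely known, the program may have loops and clock guards, and a controller may miss arbitrarily many events. We prove that the existence of such controllers is decidable, that finite-state controllers can be computed whenever any exist, and that they preserve the effects of the program. For each fixed $k$, the problem is complete for the fast-growing class $\mathbf F_{\Omega_{k+2}}$, where $\Omega_m$ is a tower of $m$ $\omega$'s. It is $\mathbf F_{\varepsilon_0}$-complete when $k$ is part of the input.

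## 1 Introduction

A Golog program (Levesque et al. 1997) describes the task of a robot and leaves out most of what its hardware needs, such as calibrating an arm before a grasp. Hofmann and Lakemeyer (2021) model the hardware by a timed automaton and connect it to the program through MTL constraints. They assume a finite domain, a completely known initial state, and an untimed program with only finite traces. For a given clock granularity, they then synthesize a controller that meets the constraints and keeps the effects of the program.

This separates task and platform in the specification, but the synthesized controller merges them again. It observes every fluent and every event, and any of its decisions may depend on any hardware detail. Robot software is commonly divided into layers. A task executive decides when to drive and grasp without hearing about calibration, while a platform manager follows both the executive and the hardware. A central controller cannot in general be split in this way.

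We show that such layers can be synthesized directly. There may be any number of them, as long as their observations are nested. We keep the finite domain and the given granularities. We also keep the original notion of correctness, which constrains completed executions and does not force the program to finish. We drop the assumptions that the initial state is known, that the program has only finite traces, and that it is untimed. The theorem of Hofmann and Lakemeyer is a special case with one layer that observes everything. We also determine the exact cost of layering: every further layer adds one exponentiation to the ordinal that indexes the complexity class.

Section 2 reviews earlier work and Section 3 recalls the formalisms. Section 4 defines layered synthesis, and Section 5 turns a program into a plant. Section 6 proves the combinatorial bounds used by the synthesis procedure in Section 7. Section 8 gives the matching lower bound, and Section 9 concludes.

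## 2 Related Work

Bouyer, Bozzelli, and Chevalier (2006) proved that MTL control over finite words is decidable for a given granularity and undecidable otherwise. Brihaye et al. (2016) showed that fixing only the clocks, or only the constants, is not enough. Hofmann and Schupp (2022) adapted the decision procedure to Golog programs with loops and clocks. They treat an incomplete initial state by solving each class of worlds separately. Hofmann and Claßen (2025) allow unbounded domains, but no metric time. Partial observation was studied for specifications given as timed automata by Bouyer et al. (2003), and for lossy channel games by Dimitrova and Finkbeiner (2013). All of these works synthesize one controller.

For several controllers, synthesis is undecidable in general even for finite untimed systems. It becomes decidable when information is nested (Peterson and Reif 1979; Pnueli and Rosner 1990; Finkbeiner and Schewe 2005). Those results rely on finite automata for the specification, which full MTL does not provide. We know of no earlier decidability result for several controllers against full MTL. Other complete problems at our complexity levels come from nested reset counter systems (Balasubramanian and Schmidt 2026) and priority channel systems (Haase, Schmitz, and Schnoebelen 2014).

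Our proofs borrow several ideas. Region words and the MTL encoding of unreliable channels follow Ouaknine and Worrell (2007). Pruning by subsumption on sets of region words is due to Bouyer, Bozzelli, and Chevalier. Nested sets are a standard representation of nested knowledge (van der Meyden 1998). Section 6 uses the products of Abdulla et al. (2004), residuals as in Schmitz and Schnoebelen (2011), and a variant of the length bound of Schmitz (2014). For sets of integer vectors, Balasubramanian (2020) relates the two powerset orders used below. He also encodes an ordinal by its indexed exponents, an idea he credits to Abriola, Schmitz, and Schnoebelen. We iterate a dual form of that encoding. Repeating an unreliable simulation until it becomes exact goes back to Mayr (2003).

## 3 Timed ESG and MTL

We use the logic $t\text{-}\mathcal{ESG}$ as presented by Hofmann and Lakemeyer (2021).

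**Basic action theories.** A *trace* is a finite sequence of actions with non-decreasing rational time stamps. A *world* $w$ gives every primitive formula a truth value after every trace. A *finite-domain basic action theory* (fd-BAT) $\Sigma$ consists of a finite initial theory $\Sigma_0$, a precondition axiom and successor state axioms. These do not mention time, and their quantifiers range over listed finite sets of objects and actions.

Let $\mathcal P_\Sigma$ be the finite set of primitive formulas over this domain, other than $\mathit{Poss}$. Let $s(w,z)\subseteq\mathcal P_\Sigma$ contain those that hold in $w$ after the trace $z$. The theory is *determinate* if $s(w,\langle\rangle)$ is the same for all $w\models\Sigma$. We do not assume this.

**Programs.** Programs over $\Sigma$ are given by
$$\delta::=a\mid\alpha?\mid\delta;\delta\mid(\delta|\delta)\mid\pi x.\delta\mid\delta\|\delta\mid\delta^*,$$
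where picks and the quantifiers of the static tests range over the finite domain. They have the usual transition semantics, in which a step performs one possible action and leaves a remaining program. The set $\|\delta\|_w$ contains the traces that lead from $\delta$ to a final configuration in $w$.

Following Hofmann and Schupp (2022), an action $a$ may also have a clock guard $g_a$, which must hold when $a$ occurs, and a set $Y_a$ of clocks that it resets.

**MTL.** A timed word is a finite sequence of pairs $(\sigma_i,\tau_i)$. Each letter $\sigma_i$ is a set of propositions, and the times $\tau_i\in\mathbb Q_{\ge0}$ do not decrease. Formulas are built from propositions with $\neg$, $\wedge$ and $\mathbf U_I$. The formula $\psi\,\mathbf U_I\,\psi'$ holds at position $i$ if $\psi'$ holds at some $j>i$ with $\tau_j-\tau_i\in I$, and $\psi$ holds strictly between $i$ and $j$. A nonempty word satisfies a formula if its first position does. We use the usual abbreviations $\mathbf F_I$ and $\mathbf G_I$, and put $\mathbf X_I\psi=\bot\,\mathbf U_I\,\psi$.

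**Timed automata.** A timed automaton (TA) has finitely many locations, of which one is initial and some are final. Each transition carries a letter, a guard and a set of clocks to reset. We allow nondeterminism. In the product $\mathcal T_1\times\mathcal T_2$ of TAs over disjoint propositions and clocks, both factors move at once and the letter is the union of their letters.

A *granularity* $\mu=(Y,m,M)$ provides the atomic constraints $x\bowtie i/m$ with $x\in Y$ and $0\le i\le M$. The *cell* of a clock valuation is the set of these constraints that it satisfies. A granularity *refines* $\mu$ if it provides all atomic constraints of $\mu$.

## 4 Layered MTL Synthesis

A *plant* is a TA $\mathcal P$ with a finite set $\Lambda$ of letters and a set $X_0$ of clocks.

**Definition 1 (Hierarchy).** A *hierarchy of $k$ layers* gives each layer $c\in\{1,\dots,k\}$:

1. a finite set $X_c$ of its own clocks, where $X_0,\dots,X_k$ are pairwise disjoint;
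2. a granularity $\mu_c$ over clocks from $X_0\cup\dots\cup X_k$;
3. a partial map $\mathit{cmd}_c$ on $\Lambda$, naming the command that a letter needs from layer $c$;
4. a map $\mathit{obs}_c$ on $\Lambda$, where the value $\epsilon$ means that layer $c$ does not notice the event.

For $c<k$, we require that $\mu_{c+1}$ refines $\mu_c$. We also require that $\mathit{obs}_c(\sigma)$ is determined by $\mathit{obs}_{c+1}(\sigma)$ and equals $\epsilon$ whenever the latter does.

Letters that need no command belong to the environment. If $\sigma$ occurs at valuation $\nu$, the *signal* of layer $c$ is the pair of $\mathit{obs}_c(\sigma)$ and the $\mu_c$-cell of $\nu$. If $\mathit{obs}_c(\sigma)=\epsilon$, the signal is the empty word $\epsilon$. Thus a signal $s$ of layer $c+1$ determines the signal $\bar s$ of layer $c$, and $\bar\epsilon=\epsilon$.

**Definition 2 (Team).** A *decision* of layer $c$ consists of a set of pairs (command, cell) and of a subset of $X_c$ to reset for each nonempty signal. A *history* of layer $c$ is a finite sequence of its nonempty signals. A *strategy* maps histories to decisions, and a *team* has one strategy per layer. A strategy is *finite-state* if a finite automaton with output computes it.

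A *move* from a state $(q,\nu)$ is a delay $d\ge0$ together with a transition from $q$ whose guard holds at $\nu+d$. Let $\sigma$ be its letter. A tuple $f$ of decisions *permits* the move if, for every $c$ with $\mathit{cmd}_c(\sigma)$ defined, the decision of $c$ contains this command paired with the $\mu_c$-cell of $\nu+d$. The move resets the clocks named by the transition and those that the layers chose for their signals. Each layer then appends its signal to its history.

A *run of the team* is a finite sequence of permitted moves from the initial location, with all clocks initially zero. It is *accepting* if it is nonempty and ends in a final location. A state is *blocked* by $f$ if it has a move but $f$ permits none.

**Definition 3 (Layered control problem).** Let $\Phi$ be a finite set of MTL formulas. A team is *correct* if none of its runs ends in a state blocked by the current decisions, and the word of each accepting run satisfies $\Phi$. Given a plant, a hierarchy and $\Phi$, the problem asks whether a correct team exists.

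Take $k=1$ and a deterministic plant. Let the layer read all clocks and letters, and let each controllable letter be its own command. This gives the MTL control problem used by Hofmann and Lakemeyer, with the non-blocking and non-restricting conditions imposed on all runs.

**A robot with two layers.** For their carrier robot, layer 1 may command the starts of $\mathit{goto}$ and $\mathit{pick}$ and notice only program actions. Layer 2 may command the start of $\mathit{calibrate}$ and observe everything. A correct team then contains an executive that never refers to the calibration status of the arm.

**Fast-growing classes.** Let $\Omega_1=\omega$ and $\Omega_{m+1}=\omega^{\Omega_m}$. Below, $\lambda$ denotes a limit ordinal. Fundamental sequences are given by
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]},\qquad\varepsilon_0[x]=\Omega_{x+1}.$$
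The fast-growing functions and the Hardy functions are
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda[x]}(x),$$
$$H^0(x)=x,\qquad H^{\alpha+1}(x)=H^\alpha(x+1),\qquad H^\lambda(x)=H^{\lambda[x]}(x).$$
The norm $N\alpha$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$.

The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to many-one reductions in $\mathscr F_{<\alpha}$. We use the following standard facts (Schmitz 2014, 2016).

- **(F1)** The functions $F_\alpha$ and $H^\alpha$ are monotone, with $F_\alpha(x)>x$ and $H^\alpha(x)\ge x$. The function $F_\omega$ eventually dominates every primitive recursive function.
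- **(F2)** We have $H^{\omega^\beta}=F_\beta$. If all exponents of $\eta$ are at least $\beta$, then $H^{\eta+\omega^\beta}=H^\eta\circ F_\beta$.
- **(F3)** If $\eta\le\alpha$ and $\max(1,N\eta)\le x$, then $H^\eta(x)\le H^\alpha(x)$ and $F_\eta(x)\le F_\alpha(x)$.
- **(F4)** For $\alpha\ge3$ and $f,f'\in\mathscr F_{<\alpha}$, there is a $p\in\mathscr F_{<\alpha}$ with $f\circ F_\alpha\circ f'\le F_\alpha\circ p$.

## 5 Constructing a Plant from a Program

Expand all quantifiers and picks over the finite domain. For $w\models\Sigma$, the set $s(w,z)$ then determines all tests, all preconditions, and the corresponding set after any further action. The possible initial sets $s(w,\langle\rangle)$ are the propositional models of the expanded $\Sigma_0$.

Only finitely many remaining programs occur. Write $\delta_i'$ for a remaining program of $\delta_i$. Steps lead from $\delta_1;\delta_2$ to $\delta_1';\delta_2$ or $\delta_2'$, and from $\delta_1|\delta_2$ to $\delta_1'$ or $\delta_2'$. They lead from $\delta_1\|\delta_2$ to $\delta_1'\|\delta_2'$, and from $\delta_1^*$ to $\delta_1';\delta_1^*$. Structural induction gives a bound that is exponential in the expanded program.

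**Definition 4.** The TA $\mathit{PTA}(\Sigma,\delta)$ has an initial location $q_0$ and locations $(s,R)$, where $s\subseteq\mathcal P_\Sigma$ and $R$ is a nonempty set of remaining programs.

1. For every possible initial set $s$, a transition with letter $s$ leads from $q_0$ to $(s,\{\delta\})$.
2. For an action $a$, let $R'$ contain the programs that members of $R$ reach by doing $a$ in $s$, and let $s'$ be the resulting set. If $R'\ne\emptyset$, a transition with letter $s'\cup\{a\}$, guard $g_a$ and resets $Y_a$ leads from $(s,R)$ to $(s',R')$.
3. Each $(s,R)$ has a loop with letter $s$.
4. The location $(s,R)$ is final if some member of $R$ is final in $s$.

For a timed word $\rho$, let $\mathit{tr}(\rho)$ be the sequence of program actions in $\rho$ with their time stamps.

**Lemma 1.** Let $\rho$ be the word of a nonempty run of $\mathit{PTA}(\Sigma,\delta)$. Let $w\models\Sigma$ be a world for which $s(w,\langle\rangle)$ is the first letter of $\rho$. Then the run ends in $(s(w,\mathit{tr}(\rho)),R)$, where $R$ is the set of programs that can remain of $\delta$ after $\mathit{tr}(\rho)$ in $w$. In particular, the run is accepting iff $\mathit{tr}(\rho)\in\|\delta\|_w$.

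*Proof.* We use induction on the run. Rule 1 establishes the claim. Rule 2 extends the trace by one action, checks its guard, and applies the successor state axioms and all program steps for that action. Rule 3 changes neither the trace nor the location. The last statement follows from Rule 4. ∎

A *platform model* $\mathcal R$ is any TA whose propositions and clocks are disjoint from those of the program. Our plant is $\mathit{PTA}(\Sigma,\delta)\times\mathcal R$, and it can be built in elementary time. If commands do not depend on $\mathcal P_\Sigma$, a team has no influence on the initial set. A correct team then serves all worlds of $\Sigma$ at once.

## 6 Ranking Nested Sets of Words

The knowledge of a layer will be a set of possible knowledge states of the next layer. This section bounds how long such knowledge can keep changing in an essentially new way.

Write $u\preceq v$ if $u$ is a scattered subword of $v$. For a finite alphabet $\Delta$, let $\Delta^{(0)}=\Delta^*$, and let $\Delta^{(j+1)}$ consist of the finite subsets of $\Delta^{(j)}$. We use two quasi-orders. Both equal $\preceq$ on words, and on sets they are defined recursively:
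$$K\sqsubseteq K'\iff\forall y\in K'\ \exists x\in K:\ x\sqsubseteq y,$$
$$K\le K'\iff\forall x\in K\ \exists y\in K':\ x\le y.$$
A sequence is *bad* for an order if no element is below or equivalent to a later one. For a nested set, or a sequence of them, $\|\cdot\|$ is the length of the longest word that occurs in it, and $0$ if there is none.

**Lemma 2.** There is an increasing primitive recursive function $b$ with the following property. For all $\Delta$ and $j$, each finite $\sqsubseteq$-bad sequence $s$ over $\Delta^{(j)}$ has a rank $\mathit{rk}(s)<\Omega_{j+3}$. The rank strictly decreases when $s$ is extended, and
$$N\mathit{rk}(s)\le b(j+|\Delta|+\|s\|).$$
In particular, there is no infinite $\sqsubseteq$-bad sequence.

*Proof.* An *atom* over $\Delta$ is a language $a?=\{a,\epsilon\}$ with $a\in\Delta$, or $A^*$ with $A\subseteq\Delta$. Let $\Delta'$ be the finite alphabet of atoms. A *product* is a word over $\Delta'$ and denotes the concatenation of its atoms. Its language is closed under subwords, and inserting atoms can only enlarge it.

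*Step 1: approximating a word.* Fix $\ell$. Scan a word $y$ while recording the set of subwords of length at most $\ell$ of the current prefix. This set grows at most $(|\Delta|+1)^\ell$ times. Replace each letter $a$ at which it grows by $a?$. Replace each maximal remaining factor by $A^*$, where $A$ is the set of its letters.

The resulting product $I_\ell(y)$ contains $y$ and has at most $2(|\Delta|+1)^\ell+1$ atoms. The recorded set after a letter depends only on that letter and the previous set. So a word of $I_\ell(y)$ that uses all optional letters has the same recorded set as $y$. Every other word of $I_\ell(y)$ is a subword of such a word. Hence all words of length at most $\ell$ in $I_\ell(y)$ are subwords of $y$.

*Step 2: passing from $\sqsubseteq$ to $\le$.* Extend $I_\ell$ to nested sets elementwise. For $x\in\Delta^{(j)}$ and $I\in\Delta'^{(j)}$, define $x\lhd I$ as membership if $j=0$. Otherwise, define it by $\forall x'\in x\,\exists I'\in I:x'\lhd I'$. Induction on $j$ gives three properties:

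- $y\lhd I_\ell(y)$;
- if $y\lhd I$ and $I\le J$, then $y\lhd J$;
- if $\|x\|\le\ell$ and $x\lhd I_\ell(y)$, then $x\le y$.

For $B\in\Delta^{(j+1)}$, put
$$B^\circ=\{I_{\|B\|}(y)\mid y\in\Delta^{(j)}\text{ and no }x\in B\text{ has }x\le y\}.$$
This set is finite by the length bound of Step 1.

We claim that if $B^\circ\le C^\circ$, then every $y\in C$ has some $x\in B$ with $x\le y$. Otherwise $I_{\|B\|}(y)\in B^\circ$. Then $y\lhd I_{\|C\|}(y')$ for some $y'$ that lies above no element of $C$. But the third property gives $y\le y'$, a contradiction.

Now let $e_0$ be the identity and $e_{j+1}(K)=\{e_j(x)\mid x\in K\}^\circ$. Then $e_j$ maps $\Delta^{(j)}$ to $\Theta^{(j)}$, where $\Theta$ arises from $\Delta$ by passing to atoms $j$ times. By the claim and induction, $e_j(K)\le e_j(K')$ implies $K\sqsubseteq K'$. It therefore suffices to rank the $\le$-bad sequences over $\Theta^{(j)}$.

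*Step 3: words.* Give $a?$ the weight $1$ and $A^*$ the weight $\omega^{|A|}$. The weight of a product is the natural sum $\oplus$ of the weights of its atoms. To a bad sequence $s$ we attach a list of products that covers all words $y$ for which $sy$ is bad. We start with the single product $\Theta^*$.

To append $y$, choose a listed product $E_1\cdots E_r$ with $y=y_1\cdots y_r$ and $y_i\in E_i$. Replace it by one product for each $i$ with $y_i\neq\epsilon$, obtained as follows. If $E_i=a?$, delete $E_i$. If $E_i=A^*$ and $y_i=a_1\cdots a_l$, replace $E_i$ by
$$(A\setminus\{a_1\})^*\,a_1?\,(A\setminus\{a_2\})^*\cdots a_{l-1}?\,(A\setminus\{a_l\})^*.$$
Suppose a word $z_1\cdots z_r$ of the old product, with $z_i\in E_i$, does not have $y$ as a subword. Then $y_i\not\preceq z_i$ for some $i$, and greedy matching of $y_i$ in $z_i$ puts the word in the $i$-th new product. Each new product has smaller weight than the old one. So $\bigoplus_I\omega^{\mathrm{weight}(I)}$, taken over the list, is a strictly decreasing rank below $\Omega_3$.

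*Step 4: sets.* Suppose that bad sequences over $\Theta^{(i)}$ are ranked below $\Omega_{i+3}$. To a bad sequence $S$ over $\Theta^{(i+1)}$ we attach a list of bad sequences over $\Theta^{(i)}$. The invariant is that whenever $SU$ is bad, some listed $s$ is such that $sy$ is bad for all $y\in U$. We start with the list that contains only the empty sequence.

To append $U$, choose such an $s$ and replace it by all $sx$ with $x\in U$. Suppose that $SUU'$ is bad and that $s$ served $U'$. Since $U\not\le U'$, some $x\in U$ lies below no element of $U'$, and $sx$ serves $U'$. So the invariant is kept, and $\bigoplus_s\omega^{\mathit{rk}(s)}$ is a strictly decreasing rank below $\Omega_{i+4}$.

*Step 5: norms.* Let $\ell$ bound the word lengths in the image of the given sequence $s$ under $e_j$. Let $E$ bound $\ell$, $|\Theta|$, and the number of $x\in\Theta^{(i)}$ with $\|x\|\le\ell$, for all $i\le j$. These quantities arise by $O(j+1)$ exponentiations, so $E$ is primitive recursive in $j+|\Delta|+\|s\|$.

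Bad sequences have no repetitions, so those above have length at most $E$. All lists therefore have at most $1+E^2$ entries, and all products in Step 3 have at most $1+2E^2$ atoms. Thus every coefficient of the rank is at most $1+2E^2$. ∎

**Lemma 3.** Let $\beta<\Omega_m$ and $\Omega_{m+1}>\alpha_0>\dots>\alpha_r$. If $N\alpha_i+N\beta+1\le F_\beta^i(x)$ for all $i$, then $F_\beta^{r+1}(x)\le F_{\Omega_m}(x)$.

*Proof.* Put $x_i=F_\beta^i(x)$, $\eta_i=\omega^\beta\alpha_i$ and $\eta_{-1}=\omega^\beta\Omega_{m+1}=\Omega_{m+1}$. Then $\eta_i+\omega^\beta\le\eta_{i-1}$, and $N(\eta_i+\omega^\beta)\le N\alpha_i+N\beta+1\le x_i$. By (F2) and (F3),
$$H^{\eta_i}(x_{i+1})=H^{\eta_i+\omega^\beta}(x_i)\le H^{\eta_{i-1}}(x_i).$$
Hence $x_{r+1}\le H^{\eta_r}(x_{r+1})\le H^{\Omega_{m+1}}(x)=F_{\Omega_m}(x)$. ∎

## 7 Synthesizing Layered Controllers

Fix a plant, a hierarchy and $\phi=\bigwedge\Phi$. Rescale time so that all constants, including those of the granularities, are integers bounded by some $M$.

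### 7.1 Region Words

We track what must still happen for $\phi$ to be violated. An *obligation* is a pair of a name and a value $v\ge0$. The names are $\mathit{init}$ and, for each until-subformula $\theta$ of $\phi$, both $\theta$ and $\neg\theta$. A possibly empty continuation $(d_1,\sigma_1)\cdots(d_t,\sigma_t)$, written with delays, *fulfils*

- $(\mathit{init},v)$ if it is nonempty and violates $\phi$;
- $(\psi\,\mathbf U_I\,\psi',v)$ if $\psi'$ holds at some position $i$ with $v+d_1+\dots+d_i\in I$, and $\psi$ holds at all earlier positions;
- $(\neg\theta,v)$ if it does not fulfil $(\theta,v)$.

An until-subformula $\theta$ holds at the first position of $(d,\sigma)\rho$ iff $\rho$ fulfils $(\theta,0)$. Moreover, $(d,\sigma)\rho$ fulfils $(\psi\,\mathbf U_I\,\psi',v)$ iff one of two conditions holds: either $v+d\in I$ and $\psi'$ holds at the first position, or $\psi$ holds there and $\rho$ fulfils $(\psi\,\mathbf U_I\,\psi',v+d)$.

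Pushing negations inward, each obligation on $(d,\sigma)\rho$ thus unfolds into a positive Boolean formula over obligations on $\rho$. These have value $0$, or have the same name and value $v+d$. A *successor* of a set $O$ of obligations is a set that satisfies the unfoldings of all members of $O$ and uses only obligations occurring in them. So $(d,\sigma)\rho$ fulfils all of $O$ iff $\rho$ fulfils all of some successor.

A *configuration* is a triple $(q,\nu,O)$ with $O$ finite. Initially $O=\{(\mathit{init},0)\}$. A *step* is a move together with the choice of a successor. For a tuple $f$ of decisions, a configuration is *$f$-faulty* in two cases: $(q,\nu)$ is blocked by $f$, or $q$ is final and the empty continuation fulfils $O$.

The *items* of a configuration are its obligations and the pairs $(x,\nu(x))$ for all clocks $x$. An item $(z,v)$ has *type* $(z,\lfloor v\rfloor)$ if $v\le M$, and $(z,\infty)$ otherwise. The *region word* of the configuration is formed as follows. Its first letter contains $q$ and the types of the items whose value is an integer or exceeds $M$. Then, for each fractional part of the other items in increasing order, one letter lists the types of the items with that fractional part.

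Let $\Delta$ be the resulting finite alphabet. The initial region word $u_0$ has length 1. Write $u\xrightarrow{f,s}u'$ if some step permitted by $f$, with signal $s$ for layer $k$, leads from a configuration with word $u$ to one with word $u'$. For region words, write $u\trianglelefteq v$ if a strictly increasing map of positions sends each letter of $u$ to a superset in $v$. This relation is transitive and contains $\preceq$.

A *path* of a team is a sequence of such steps from $u_0$, each using the decisions that the team takes after the preceding signals.

**Lemma 4.**

1. Faultiness depends only on the region word. Steps and faultiness are computable in primitive recursive time, and a step lengthens a word by at most one.
2. A team is correct iff none of its paths ends in a word that is faulty for the current decisions.
3. Let $u\trianglelefteq v$. If $v$ is $f$-faulty, so is $u$. If $v\xrightarrow{f,s}v'$, then $u\xrightarrow{f,s}u'$ for some $u'\trianglelefteq v'$.

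*Proof.* Take two configurations with the same word. There is an increasing bijection of $\mathbb Q$ that fixes $0$, commutes with adding $1$, and maps $-t$ to $-t'$ for corresponding item values $t,t'\le M$. Applying it to a delay preserves all comparisons of item values with integers up to $M$. It also preserves the order of the fractional parts of the values up to $M$. So the two configurations have matching steps, with equal permissions, signals and resulting words.

It follows that faultiness depends only on the word and that every path is realized by configurations. Together with the property of successors, this gives (2).

To compute the steps from $u$, take a configuration whose fractional parts are multiples of $1/|u|$. It suffices to try the delays up to $M+1$ that are multiples of $1/(2|u|)$. After a step, the old items of value at most $M$ have at most $|u|$ fractional parts, and new items have value $0$. This proves (1).

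For (3), the location and each clock occur exactly once in a region word. Hence a configuration with word $v$ becomes one with word $u$ by deleting obligations. Deleting obligations preserves faultiness and all moves. A successor of the larger set restricts to a successor of the smaller one. ∎

### 7.2 Folding a Team

Fix a correct team, possibly with infinite memory. We arrange its histories in *levels*. Level $0$ has only the empty history, called the *root*. For $1\le c\le k$, level $c$ has all histories of layer $c$. Level $k+1$ has the paths of the team, viewed as sequences of steps.

Every history $h$ above level $0$ has a *parent* $\bar h$ on the previous level, obtained by applying $s\mapsto\bar s$ letter by letter. For a step, $\bar s$ is its signal for layer $k$. On level $1$, we put $\bar s=\epsilon$.

**Definition 5 (Knowledge).** For a path $h$, let $K(h)$ be its last region word. Then proceed from level $k+1$ to level $1$.

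1. A history $h$ is *closed* if it has a proper prefix $h'$ with the same parent and $K(h')\sqsubseteq K(h)$.
2. It is *open* if none of its prefixes, including itself, is closed.
3. For $p$ on the previous level, $K(p)=\{K(h)\mid h\text{ is open and }\bar h=p\}$.

The root is *live*. Any other history is live if it is open and its parent is live.

Pruning each level before forming the next is essential here. A layer may act arbitrarily often while the previous layer notices nothing, and the pruning bounds its behavior during that time.

Choose a number $n$, primitive recursive in the input size and at least that size, such that
$$n\ge k+|\Delta|+2,\qquad n\ge b(k+|\Delta|)+3,\qquad b(y)+3\le F_\omega(y)\text{ for all }y\ge n.$$

**Lemma 5.** Every live history has length at most $F_{\Omega_{k+2}}(n)$.

*Proof.* Let $W(h)$ be the supremum of $|h|$ and of the values $W(h')$ for open $h'$ with parent $h$. By Lemma 4(1), $\|K(h)\|\le W(h)+1$. We show by induction on $j$ that every history $h$ on level $k+1-j$ satisfies $K(h)\in\Delta^{(j)}$ and
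$$n+W(h)\le F_{\Omega_{j+1}+1}(n+|h|).\tag{1}$$
For $j=0$, this holds because $W(h)=|h|$.

Assume the claim for some $j\le k$. Write $\hat F=F_{\Omega_{j+1}+1}$ and $\beta=\Omega_{j+1}+2$. Let $h$ be open on level $k+1-j$, with parent $p$. Its prefixes fall into $|p|+1$ consecutive groups with a common parent. Let $h_0,\dots,h_r$ be one group, and put $x=n+|h_0|$.

Since $h$ is open, $K(h_0),\dots,K(h_r)$ is $\sqsubseteq$-bad. For $0\le i\le r+1$, let $\alpha_i$ be the rank of its first $i$ elements. We have $N\alpha_0+3\le x$. For $i\ge1$, Lemma 2, inequality (1) and (F3) give
$$N\alpha_i+3\le b(\hat F(x+i-1))+3\le\hat F^2(x+i-1)\le F_\beta(x+i-1)\le F_\beta^i(x).$$
As $N\beta=2$, Lemma 3 applies with $m=j+2$ and yields
$$n+W(h_r)+1\le\hat F(x+r)+1\le F_\beta^{r+2}(x)\le F_{\Omega_{j+2}}(x).$$
The first group starts at length $0$, and the group after $h_r$ starts at length $|h_r|+1\le W(h_r)+1$. Going through all groups, we obtain
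$$n+W(h)\le F_{\Omega_{j+2}}^{|p|+1}(n)\le F_{\Omega_{j+2}+1}(n+|p|).\tag{2}$$
Thus $p$ has finitely many open children, and the claim holds for $j+1$.

For $j=k$, the parent $p$ is the root. The first inequality of (2) then gives $W(p)\le F_{\Omega_{k+2}}(n)$, and $W(p)$ bounds the length of every live history. ∎

**Definition 6 (Certificate).** A *certificate* is a team of finite automata together with a finite set $V$ of pairs (tuple of automaton states, region word). The set $V$ must contain the initial tuple paired with $u_0$. For each $(\vec p,u)\in V$, with $f$ the decisions at $\vec p$, we require:

1. $u$ is not $f$-faulty;
2. if $u\xrightarrow{f,s}u'$ and the signals induced by $s$ lead from $\vec p$ to $\vec p\,'$, then $(\vec p\,',u'')\in V$ for some $u''\preceq u'$.

**Lemma 6.** The team of a certificate is correct. Conversely, if a correct team exists, there is a certificate whose size is bounded by a fixed primitive recursive function of $F_{\Omega_{k+2}}(n)$.

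*Proof.* Consider a path of the team of a certificate that reaches the states $\vec p$ and the word $v$. By induction and Lemma 4(3), there is a pair $(\vec p,u)\in V$ with $u\trianglelefteq v$. So $v$ is not faulty, and the team is correct by Lemma 4(2).

For the converse, let $h$ be live. Let $s$ be a signal of its level or, on level $k+1$, a step that extends $h$. We define a live history $h*s$ on the same level such that
$$\overline{h*s}=\bar h*\bar s\qquad\text{and}\qquad K(h*s)\sqsubseteq K(hs).\tag{3}$$
Put $h*\epsilon=h$, which also covers the root. For $s\neq\epsilon$, we use induction on the level.

Since $h$ is open, $hs$ is either open or closed. In both cases there is an open history $h'$ with parent $\bar h\bar s$ and $K(h')\sqsubseteq K(hs)$, namely $hs$ itself or a prefix of $h$. Thus $K(h')\in K(\bar h\bar s)$. By induction, $K(\bar h*\bar s)\sqsubseteq K(\bar h\bar s)$. By the definition of $\sqsubseteq$, some open history $h''$ with parent $\bar h*\bar s$ has $K(h'')\sqsubseteq K(h')$. Set $h*s=h''$. This history is live and satisfies (3).

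The automaton of layer $c$ has the live histories of level $c$ as its states. It starts in the empty history, moves by $*$, and outputs at $h$ the decision of the given strategy at $h$. For each live path $h$, put into $V$ the tuple of its ancestors on levels $1,\dots,k$, paired with $K(h)$.

The decisions at this tuple are those that the given team takes after $h$. Hence the first condition of Definition 6 follows from correctness. The second follows from (3), applied to $h$ and its ancestors. Lemma 5 bounds the size. ∎

### 7.3 The Synthesis Theorem

**Theorem 1.** Let $\Sigma$ be an fd-BAT, not necessarily determinate. Let $\delta$ be a program over $\Sigma$, possibly with loops and clock guards. Let $\mathcal R$ be a platform model and $\Phi$ a finite set of MTL formulas. Let a hierarchy of $k$ layers for $\mathit{PTA}(\Sigma,\delta)\times\mathcal R$ be given, including its granularities.

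1. It is decidable whether a correct team exists. The problem is in $\mathbf F_{\Omega_{k+2}}$ for each fixed $k$, and in $\mathbf F_{\varepsilon_0}$ if $k$ is part of the input.
2. If a correct team exists, a correct team of finite-state strategies can be computed.
3. Let $\rho$ be the word of an accepting run of this team, and let $w\models\Sigma$ agree initially with the first letter of $\rho$ on $\mathcal P_\Sigma$. Then $\rho\models\Phi$ and $\mathit{tr}(\rho)\in\|\delta\|_w$. For every nonempty prefix $\rho'$ and every fluent sentence $\alpha$ over the finite domain, the last letter of $\rho'$ satisfies $\alpha$ iff $w,\mathit{tr}(\rho')\models\alpha$.

*Proof.* Compute $B=F_{\Omega_{k+2}}(n)=H^{\Omega_{k+3}}(n)$ by unfolding the definition. This passes through distinct ordinals that are at most $\Omega_{k+3}$ and have norm at most $B+1$. As $k\le B$, it takes time primitive recursive in $B$. Then try all candidate certificates up to the size given by Lemma 6. This decides the problem and proves (2).

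By Lemma 4(1), the total time is a fixed primitive recursive function of $B$. For fixed $k$, membership in $\mathbf F_{\Omega_{k+2}}$ follows from (F4). For arbitrary $k$ and large $n$, (F1) and (F3) bound the time by
$$F_{\Omega_{k+2}}(B)\le F_{\Omega_{k+2}+1}(n)\le F_{\Omega_{n+1}}(n)=F_{\varepsilon_0}(n).$$

For (3), correctness gives $\rho\models\Phi$. The run projects to an accepting run of $\mathit{PTA}(\Sigma,\delta)$ with the same program actions and the same formulas from $\mathcal P_\Sigma$. Lemma 1, applied to this run and its prefixes, gives the remaining claims. ∎

## 8 A Matching Lower Bound

**Theorem 2.** For every fixed $k\ge1$, the problem of Theorem 1 is $\mathbf F_{\Omega_{k+2}}$-complete. It is $\mathbf F_{\varepsilon_0}$-complete if $k$ is part of the input. Hardness holds even for a determinate theory, the empty program and a deterministic platform with two locations, where neither the platform nor the layers have clocks.

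Let $n\ge k+2$. Let $T$ be a deterministic Turing machine with one tape, infinite to the right and initially blank. Assume that $T$ either accepts within $F_{\Omega_{k+2}}(n)$ steps or never accepts. In time elementary in $n+|T|$, we build an instance that has a correct team iff $T$ accepts. Put $\kappa=k-1$ and $A=8^{n+7}$.

Layer 1 will write an infinite text. The text begins with a countdown, during which its blocks may grow, and continues with repeated simulations of $T$. The other layers defend the countdown against challenges that each of them sees only in part.

### 8.1 The Platform and Its Constraint

Let $\Gamma$ be the text alphabet described in Section 8.2. Let $\hat\Gamma$ contain the triples $(a,\vec x,\vec y)$ with $a\in\Gamma$ and bit vectors $\vec x=(x_2,\dots,x_k)$ and $\vec y=(y_2,\dots,y_k)$.

The platform has two locations, both final. The initial one has a loop labelled $\mathsf e$ and an edge labelled $\mathsf r$ to the other. From there, every triple leads back. Each of these letters is a proposition of its own. With $\delta=\mathit{nil}$ and a trivial determinate theory, the plant behaves like this platform.

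The letters $\mathsf e$ and $\mathsf r$ need no command, and all layers observe them. For a triple, layer 1 commands $a$ and each layer $c\ge2$ commands $y_c$. Layer $c$ observes $(a,x_2,\dots,x_c)$. The bits $\vec x$ are thus chosen by the environment.

A *checker* is a nondeterministic finite automaton. Its symbols are the letters of $\hat\Gamma$, a *tick* $\dagger$, and *writes* $!z$ and *reads* $?z$ for $z$ in a finite set. A *witness* for $v\in\hat\Gamma^*$ is an accepted word $\dagger\zeta_1\dagger\zeta_2\cdots\dagger\zeta_r$, with no ticks in the $\zeta_i$, that has two properties:

- its letters from $\hat\Gamma$ spell $v$;
- for $i<r$, the word written in $\zeta_i$ is a subword of the word read in $\zeta_{i+1}$.

A witness is *tight* if these words are always equal and, for every $t\ge0$, at most $2t+A+2$ other symbols are preceded by exactly $t$ letters from $\hat\Gamma$.

**Lemma 7.** From a checker one can construct, in elementary time, an MTL formula $\psi$ and a function $m$ such that:

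1. if a timed word of the platform satisfies $\psi$, its projection to $\hat\Gamma$ has a witness;
2. if $v_1\cdots v_t$ has a tight witness, then some timing of $\mathsf e^{m(0)}\mathsf r\,v_1\,\mathsf e^{m(1)}\mathsf r\cdots v_t\,\mathsf e^{m(t)}$ satisfies $\psi$.

*Proof.* Number the transitions of the checker $2,\dots,J+1$. A position *carries* transition $j$ if it satisfies $\mathbf X_{>0}\mathbf X_{=0}^{j-1}\mathbf X_{>0}\top$. This says that it is followed by a positive delay, exactly $j$ simultaneous events, and another positive delay. A position carries at most one transition, and distinct carriers have distinct times.

Let $\mathit{Tick}$, $\mathit{Write}_z$ and $\mathit{Read}_z$ say that the position carries a transition with the respective label. The formula $\psi$ is the conjunction of the following conditions, where $\mathbf G$ includes the first position.

- A position has letter $v\in\hat\Gamma$ iff it carries a transition labelled $v$.
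- The carried transitions form an accepting run. This concerns only the first, the last and consecutive carriers, so untimed until expresses it. We may assume that all accepted words begin with a tick.
- $\mathbf G\big((\mathit{Tick}\wedge\mathbf F\,\mathit{Tick})\supset(\neg\mathit{Tick}\ \mathbf U_{=1}\,\mathit{Tick})\big)$.
- $\mathbf G\big((\mathit{Write}_z\wedge\mathbf F\,\mathit{Tick})\supset\mathbf F_{=1}\mathit{Read}_z\big)$ for every $z$.

Under $\psi$, consecutive ticks are one time unit apart. For $i<r$, shifting by one unit therefore embeds the writes of $\zeta_i$, in order, into the reads of $\zeta_{i+1}$. This proves (1).

For (2), give the symbols of the witness strictly increasing times, one $\zeta_i$ after another. Put the $i$-th tick at time $i$, each matched read one unit after its write, and the other symbols in the gaps. Represent a letter of $\hat\Gamma$ by itself and any other symbol by one $\mathsf e$. Shortly after each, insert $j$ simultaneous events $\mathsf e$, where $j$ is the transition taken.

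Let $m(t)=(J+2)(2t+A+3)$. This leaves at least one unused $\mathsf e$ in each stretch. Give the unused events and $\mathsf r$ pairwise distinct times at the end of their stretch. The carriers are then exactly the intended ones, and $\psi$ holds. ∎

### 8.2 Texts and Errors

The *text* of a word over $\hat\Gamma$ is its $\Gamma$-component. It is divided into *blocks*, each followed by $\#$. There are two kinds of blocks, written in disjoint alphabets.

A *counting block* is a word $\iota^h\,\tau\,\square^p$. We call $h$ its *indent*, and $\square$ is padding. The word $\tau$ encodes a tree whose leaves all have depth $\kappa$. A node of depth $d$ is written as an opening letter $\langle_d$. If $d<\kappa$, this is followed by a nonempty list of children. If $d=\kappa$, it is followed by a *leaf word* over
$$\Xi=\{\circ_0,\dots,\circ_\kappa\}\cup\{\mathtt s_0,\dots,\mathtt s_{n+2}\}.$$
A node of depth $d$ thus denotes an element of $\Xi^{(\kappa-d)}$.

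The bits mark nodes as follows.

- Every root is *selected*. A node of depth $d\ge1$ is selected if its parent is selected and $y_{d+1}=1$ at its opening letter.
- A node of depth $d<\kappa$ is *challenged* if its opening letter is the first position of the whole word with $x_{d+2}=1$. A leaf is challenged if all its proper ancestors are.

A *machine block* is a finite tape with one head mark, which holds a state of $T$, and one timer mark. If the state of $B$ is accepting, $\mathit{next}(B)$ is the initial block of the same length. That block has a blank tape, the initial state, and both marks on the first cell. Otherwise, $\mathit{next}(B)$ performs one step of $T$ and moves the timer to the right. It is undefined if there is no step or if a mark would leave the block.

An infinite word over $\hat\Gamma$ has an *error* in each of the following cases.

- **(E1)** Some prefix cannot be extended to a well-formed finite word. A well-formed word consists of one or more counting blocks followed by machine blocks. Its first block has length at most $A^n$, and each selected inner node has a selected child.
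- **(E2)** After a counting block of length $\ell$ and its $\#$, more than $A\ell$ letters follow without $\#$. Or, after a machine block of length $\ell$ and its $\#$, more than $\ell$ do.
- **(E3)** For some $i<j$, blocks $i,\dots,j$ are counting blocks with indent at least that of block $i$. Moreover, the word of a challenged leaf of block $i$ is a subword of the word of a selected leaf of block $j$.
- **(E4)** Consecutive machine blocks $B,B'$ have equal length, and $\mathit{next}(B)$ is undefined or differs from $B'$.

**Lemma 8.** One can construct a checker in elementary time with the following properties. If a prefix of an infinite word has a witness, the word has an error. If the word has an error, some prefix has a tight witness.

*Proof.* The checker starts with a tick and guesses a kind of error. Condition (E1) is regular and needs no reads or writes. For the other kinds, it skips to the first block involved and ticks between blocks from then on. Its finite control verifies the kinds of these blocks and determines which leaves are challenged or selected.

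For (E2), it writes $A\ell+1$ or $\ell+1$ tokens while passing the block. It then reads one token per letter of the next block, and may accept at any point before $\#$. A witness exists exactly if enough letters follow.

For (E3), it writes $\iota^hu$, where $h$ is the indent and $u$ is the word of a challenged leaf. In each later block, it reads a word $\iota^{h'}u'$ and writes it back, matching each $\iota$ it reads with a separate $\iota$ of the block. In the last block, it also matches $u'$ as a subword of a selected leaf. In a witness, $h\le h'$ and $u\preceq u'$ hold throughout, so (E3) holds.

For (E4), it writes a word $B''$ of length $|B|$ that is not $\mathit{next}(B)$, letter by letter while passing $B$. A finite automaton can verify this. It then reads exactly the letters of $B'$. A witness gives $B''\preceq B'$. So either $|B'|>|B|$, which is (E2), or $B'=B''$, which is (E4).

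Conversely, each error can be verified as described while reading exactly what was written. Between two input letters, this needs at most one tick and at most $\max(2t,A+1)$ reads and writes. The witness is therefore tight. ∎

Let $\psi$ be the formula of Lemma 7 for this checker, and put $\Phi=\{\neg\psi\}$.

### 8.3 Correctness of the Reduction

**Lemma 9.** If a correct team exists, then $T$ accepts.

*Proof.* Let the environment play $\mathsf e^{m(t)}\mathsf r$ after $t$ triples. As the team does not block, each layer then permits some command. Take its least one in a fixed order. Every choice of infinite tracks $x_2,\dots,x_k$ now determines an infinite word over $\hat\Gamma$. Its text does not depend on the tracks, and its track $y_c$ depends only on $x_2,\dots,x_c$.

There are no clocks, so every timing of a nonempty finite prefix of this play is an accepting run of the team. By Lemmas 7(2) and 8, none of these infinite words has an error. By (E1) and (E2), the text consists of infinitely many finite blocks.

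Suppose that all of them are counting blocks. Infinitely many have an indent that is at most every later indent. By Lemma 2, two of these, say $i<j$, have roots $u_0\sqsubseteq v_0$.

We construct paths $u_0,\dots,u_\kappa$ in block $i$ and $v_0,\dots,v_\kappa$ in block $j$, fixing one track at a time. Let $d<\kappa$. Assume that $u_d\sqsubseteq v_d$, that $x_2,\dots,x_{d+1}$ are fixed, and that $v_d$ is selected whatever the other tracks are. Let $x_{d+2}$ be $1$ exactly at the opening letter of $u_d$. This fixes $y_{d+2}$. As (E1) does not occur, $v_d$ has a child $v_{d+1}$ that is selected whatever the remaining tracks are. By the definition of $\sqsubseteq$, some child $u_{d+1}$ of $u_d$ satisfies $u_{d+1}\sqsubseteq v_{d+1}$.

At the end, $u_\kappa$ is challenged, $v_\kappa$ is selected, and $u_\kappa\preceq v_\kappa$. This is (E3), a contradiction.

So the text eventually has only machine blocks. By (E2), their length becomes constant. By (E4), each block $B$ is from then on followed by $\mathit{next}(B)$. The timer forces an accepting block, which is followed by an initial block and later by another accepting one. Hence $T$ accepts. ∎

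**Lemma 10.** If $T$ accepts, then a correct team exists.

*Proof.* We construct the text and then the strategies.

*The countdown.* Let $t$ be a global counter with initial value $n$. The procedure $\mathit{Run}(\gamma,h)$ first stores $z:=t$. Then it does the following for $c=2z+1,2z,\dots,0$:

1. It outputs the entry $(h,\gamma,c)$ and increments $t$.
2. If $\gamma>0$ and $c\le z$, it calls $\mathit{Run}(\gamma',h+1)$. Here $\gamma'$ is the predecessor of $\gamma$, or $\gamma[z]$ if $\gamma$ is a limit.

By induction on $\gamma$ and (F1), the call terminates with $t\ge F_\gamma(z)$. We execute $\mathit{Run}(\Omega_{k+2}[n],0)$, which ends with $t\ge F_{\Omega_{k+2}}(n)$.

After a call with indent $h$ returns, the next entry, if any, has a smaller indent. Consider an entry $(h,\gamma,c)$ and a later entry $(h^*,\gamma^*,c^*)$ such that all entries from the first to the second have indent at least $h$. The second is output during the call that output the first, and so
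$$\gamma>\gamma^*,\qquad\text{or}\qquad\gamma=\gamma^*\text{ and }c>c^*.\tag{4}$$

*Codes.* For $\beta<\omega$, put $\mathit{code}_0(\beta)=\mathtt s_0^\beta$. For $\beta<\omega^{\omega^{i+1}}$, write $\beta=\xi^r\beta_r+\dots+\xi\beta_1+\beta_0$ in base $\xi=\omega^{\omega^i}$, with $\beta_r\ne0$ unless $r=0$. Put
$$\mathit{code}_{i+1}(\beta)=\mathit{code}_i(\beta_r)\,\mathtt s_{i+1}\cdots\mathtt s_{i+1}\,\mathit{code}_i(\beta_0).$$
By induction, $\mathit{code}_i(\beta)\preceq\mathit{code}_i(\beta')$ implies $\beta\le\beta'$. Indeed, either $\beta'$ has more digits, or the separators match one to one and the digits embed in order.

*Trees.* The entry $(h,\gamma,c)$ becomes a counting block with indent $h$. The nodes of its tree have ordinal *values*, and the root has value $\gamma$. An inner node of value $\omega^{\beta_1}+\dots+\omega^{\beta_r}$, with $\beta_1\ge\dots\ge\beta_r$ and $r\ge0$, has children of values
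$$\beta_1+1,\ \dots,\ \beta_r+1,\ 0.$$
Values at depth $d$ are below $\Omega_{k+2-d}[n+1]$, so leaf values are below $\omega^{\omega^{n+2}}$. A leaf of value $\beta$ that is reached through the child positions $l_1,\dots,l_\kappa$ gets the word
$$\circ_0^{\,c}\ \circ_1^{\,l_1}\cdots\circ_\kappa^{\,l_\kappa}\ \mathit{code}_{n+2}(\beta).$$

*Block lengths.* Define the size of an ordinal by $|\omega^{\beta_1}+\dots+\omega^{\beta_r}|=\sum_i(1+|\beta_i|)$. Every call has $|\gamma|\le2^z$. This holds initially, as $n+k+2\le2^n$. It is preserved, because $|\gamma'|\le(z+1)|\gamma|$ and subcalls start with $t\ge2z+2$.

Consider an entry output at counter value $t$, and put $S=8^t$. We have $h\le t$ and $c\le2t+1$. The sum of $|\text{value}|+1$ over the nodes of one depth at most doubles from each depth to the next. It is therefore at most $2^\kappa(2^t+1)\le S$.

Hence there are at most $S^2$ nodes, all child positions are at most $S$, and all values have size below $S$. An ordinal of size below $S$ has at most $S$ digits, each of size below $S$. By induction, its $\mathit{code}_i$ is shorter than $S^{i+1}$. So each node contributes at most $S^{n+4}$ letters, and the block has length at most $S^{n+7}=A^t$. Pad it to length exactly $A^t$.

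*The text.* The last counting block is longer than $F_{\Omega_{k+2}}(n)$. Continue with the initial machine block of the same length and apply $\mathit{next}$ forever. This is possible because $T$ accepts within the time bound. Layer 1 always permits exactly the next letter of this text.

*The other layers.* In each counting block, they select exactly one path $v_0,\dots,v_\kappa$ from the root. Suppose that the challenged node $u_d$ of depth $d$ lies in an earlier block and has a larger value than $v_d$. Then $v_{d+1}$ is the child at the first position where the lists of child values of $u_d$ and $v_d$ differ. This position exists in both lists, since each ends with its only $0$. The child of $u_d$ has the larger value there. In all other cases, $v_{d+1}$ is the first child.

The node $v_{d+1}$ depends only on the text and on the bits $x_2,\dots,x_{d+2}$ of earlier blocks. So layer $d+2$ can mark it.

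*Absence of errors.* The construction excludes (E1), (E2) and (E4). Suppose (E3) holds for two blocks, with entries as in (4). Let $u_0,\dots,u_\kappa$ be the challenged path, with child positions $l_d$. Let $v_0,\dots,v_\kappa$ be the selected path, with child positions $l_d^*$. The embedding of the leaf words gives $c\le c^*$ and $l_d\le l_d^*$ for all $d$. It also shows that the value of $u_\kappa$ is at most that of $v_\kappa$.

By (4), $u_0$ has a larger value than $v_0$. Suppose the same holds for $u_d$ and $v_d$, where $d<\kappa$. By the choice of $v_{d+1}$, child number $l_{d+1}^*$ of $u_d$ has a larger value than $v_{d+1}$. Child values do not increase from left to right, and $l_{d+1}\le l_{d+1}^*$. So $u_{d+1}$ has a larger value than $v_{d+1}$. At depth $\kappa$, this is a contradiction.

The team never blocks, and the triples of each run form a prefix of an infinite word without errors. By Lemmas 8 and 7(1), no run satisfies $\psi$. Thus the team is correct. ∎

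*Proof of Theorem 2.* Theorem 1 gives the upper bounds. Let a language in $\mathbf F_{\Omega_{k+2}}$ and an input word be given. Build the word into a one-tape machine $T$ that decides the language. By (F4), its running time is at most $F_{\Omega_{k+2}}(n)$ for some $n\ge k+2$ computable in $\mathscr F_{<\Omega_{k+2}}$. Lemmas 9 and 10 complete the reduction.

For a language in $\mathbf F_{\varepsilon_0}$, the time bound is $F_{\varepsilon_0}(y)=F_{\Omega_{y+1}}(y)$ for some $y\ge2$ computable in $\mathscr F_{<\varepsilon_0}$. Apply the same construction with $k=y-1$ and $n=y+1$. ∎

## 9 Conclusion

For Golog programs over finite domains and given clock granularities, MTL controller synthesis remains decidable when control is divided among layers with nested observations. Finite-state layers suffice, and their completed executions are traces of the program with unchanged effects. This holds with incomplete initial knowledge, loops, clock guards and unnoticed events.

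The complexity is exactly $\mathbf F_{\Omega_{k+2}}$ for $k$ layers. As the fast-growing classes form a strict hierarchy (Schmitz 2016), there is no primitive recursive reduction even from two layers to a single controller.

Our result does not force a program to terminate and does not evaluate constraints on infinite executions. The lower bound uses punctual constraints and arbitrarily many events per time unit. Restricting either is a natural starting point for practical layered synthesis.
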